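\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Revisiting LTP-MMF: A Short Proof of the Regret Bound and the Conditions It Needs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
LTP-MMF is an online ranking model that combines provider max-min fairness with exploration under recommendation feedback loops. Its main theorem bounds the regret in terms of the batch size $T$ and a bound $L$ on dual vectors. We prove that inequality, for the original algorithm and with the original constants, by pigeonhole and AM--GM. The proof covers every $T\ge3$ when $L$ is at least the per-batch reward ceiling, a condition that the original argument also requires. It covers every $L$ when $T$ exceeds an explicit threshold. The original convergence assumption on the embeddings is used only for $T=3,4$. Restrictions are unavoidable: the inequality can fail if $T\le2$, or if $L$ bounds only the iterates. The proof also shows that, in the cases covered, the bound is at least the whole optimal reward. We therefore add a short analysis of a rescaled algorithm, which has vanishing regret per user under i.i.d.\ arrivals, the same convergence assumption and suitable tuning.
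\end{abstract}

\maketitle

\section{Introduction}

A recommender system serves providers as well as users, and provider max-min fairness (MMF) asks it to protect the provider with the least relative exposure~\cite{pmmf}. Feedback loops make this harder, because the system learns only about the items that it shows. Xu et al.~\cite{ltp} address both issues with LTP-MMF. The model ranks items by an estimated score, an upper confidence bound (UCB) bonus and a dual price for each provider. It is retrained after every batch of $T$ users.

The main result of~\cite{ltp}, its Theorem~3, bounds the long-term regret by a fairness term plus an accuracy term. The argument given there passes through a dual problem, optional stopping, a regret bound for momentum, a self-normalized martingale inequality and the elliptical potential lemma.

We observe that the inequality needs none of these tools. The first dual gradient of each batch compares the budget for the \emph{whole} batch with a \emph{single} list, so it is large. This forces the fairness term above the largest loss that a batch can incur, whatever the learning rate. The observation proves the bound, and it also shows that the bound says little about learning. For that reason we prove an informative version too.

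This paper makes three contributions. Below, $W$ is the ceiling on the optimal reward of a batch, $K$ is the list size, and $L$ is the dual bound in the theorem.

(1) We give an elementary proof of the regret bound of~\cite{ltp}, valid on every sample path (Theorem~\ref{thm:main}). It applies if $T\ge3$ and $L\ge W$, using the convergence assumption of~\cite{ltp} only for $T=3,4$. It also applies for any $L$ if $T\ge2(W+K)^2+5$.

(2) The conditions $T\ge3$ and $L\ge W$ are not written in the original statement, although its proof needs the second. We show that the statement is false if either is deleted (Theorem~\ref{thm:counter}).

(3) For a variant that spreads the budget over the batch, we prove a bound of the same shape under i.i.d.\ arrivals, the convergence assumption and ridge parameters at least $1$ (Theorem~\ref{thm:paced}). After tuning, it gives the rates announced in~\cite{ltp} up to a logarithmic factor.

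\section{Related Work}

Dual methods for fair allocation are the closest earlier work. Balseiro, Lu and Mirrokni~\cite{blm} analyze dual mirror descent with a concave regularizer, including MMF. They stop the analysis when a resource runs out and then choose a suitable dual comparator. P-MMF~\cite{pmmf} adapts this scheme to ranking with momentum, and LTP-MMF~\cite{ltp} inherits its fairness term from P-MMF. We know of no other proof of the LTP-MMF bound. Our Theorem~\ref{thm:main} avoids this scheme, while Theorem~\ref{thm:paced} follows it.

A second line of work concerns momentum. Alacaoglu et al.~\cite[Lemma~1]{alacaoglu} handle constant momentum by summation by parts, and we borrow that step for Theorem~\ref{thm:paced}. Balseiro et al.~\cite{pid} obtain allocation guarantees for a larger family of filtered gradient methods.

In the bandit literature, the bonus of LTP-MMF and its convergence assumption go back to Wang et al.~\cite{wang}. Our bound on the bonuses is the elliptical potential argument~\cite{abbasi} in its matrix form~\cite[Lemma~29]{ruan}, with users stacked in blocks as in~\cite{gang}. Do et al.~\cite{do} give regret guarantees for fair ranking with a different algorithm. These references record where ideas come from. None of their results is used without proof.

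\section{Formulation}

This section fixes the notation, the objective and the algorithm, following~\cite{ltp}. Products and quotients of vectors are taken coordinatewise.

\subsection{Multi-Stakeholder Recommender Systems}

Let $\mathcal U,\mathcal I,\mathcal P$ be finite sets of users, items and providers. Item $i$ belongs to provider $p(i)$, and $M$ is the item--provider incidence matrix. A list is a vector $x\in\{0,1\}^{\mathcal I}$ with $K\ge1$ ones, so $M^\top x$ counts its exposures by provider. The click rates are $s_{u,i}=v_u^\top v_i\in[0,1]$, for unknown embeddings in the unit ball of $\mathbb R^d$.

\subsection{Amortized Provider Max-Min Fairness}

Fix budgets $\gamma_p>0$ and a weight $\lambda>0$, and put $r(e)=\min_p e_p/\gamma_p$. Showing lists $x_1,\dots,x_T$ to a batch of users $u_1,\dots,u_T$ earns
\[
R=\frac1T\sum_{t=1}^T s_{u_t}^\top x_t+\lambda\, r\Big(\sum_{t=1}^T M^\top x_t\Big).
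\]
The benchmark $R_{OPT}$ is the maximum of $R$ subject to $\sum_tM^\top x_t\le\gamma$. This program is assumed feasible, and $\bar r$ is an upper bound for $r$ on its feasible set. Therefore
\begin{equation}\label{eq:basic}
\sum_p\gamma_p\ge KT,\qquad 0\le R_{OPT}\le W:=K+\lambda\bar r .
\end{equation}

\subsection{Bandit with Provider Fairness}

There are $N$ arrivals and $B=\lfloor N/T\rfloor\ge1$ batches. LTP-MMF has three modules.

\textbf{Accuracy module.} During a batch the estimates $\hat v_u,\hat v_i$ are fixed and lie in the unit ball, and $\hat s_{u,i}=\hat v_u^\top\hat v_i$. The matrices $A_u$ and $C_i$ start at $\lambda_uI$ and $\lambda_iI$, where $\lambda_u,\lambda_i>0$ are two ridge parameters. After the batch, each displayed pair $(u,i)$ adds $\hat v_i\hat v_i^\top$ to $A_u$ and $\hat v_u\hat v_u^\top$ to $C_i$. The new estimates are the normalized ridge solutions $A_u^{-1}\sum c_{u,i}\hat v_i$ and $C_i^{-1}\sum c_{u,i}\hat v_u$, with sums over the recorded feedback $c_{u,i}\in\{0,1\}$. The case of a zero ridge solution is not specified in~\cite{ltp}; we then keep the old estimate. This choice matters only in Theorem~\ref{thm:counter}.

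The analysis in~\cite{ltp} takes the estimates to converge geometrically. Writing $q>0$ for the rate called $q+\epsilon_q$ there, the assumption is that in batch $n$, for all $u$ and $i$,
\begin{equation}\label{eq:conv}
\|\hat v_u-v_u\|_2\le q^n,\quad \|\hat v_i-v_i\|_2\le q^n,\qquad\text{and hence}\quad|\hat s_{u,i}-s_{u,i}|\le2q^n .
\end{equation}

\textbf{UCB module.} Let $\kappa_n=q+\dots+q^n$ and $\delta\in(0,1]$. Put
\[
\alpha_n=\sqrt{\lambda_u}+2\kappa_n+\sqrt{d\ln\frac{\lambda_ud+n}{\lambda_ud\,\delta}},
\]
and define $\beta_n$ in the same way with $\lambda_i$. With $\|v\|_A^2=v^\top Av$, the bonus in batch $n$ is
\[
\Delta_{u,i}=\alpha_n\big(\|\hat v_i\|_{A_u^{-1}}+q^n/2\big)+\beta_n\big(\|\hat v_u\|_{C_i^{-1}}+q^n/2\big).
\]

\textbf{Fairness module.} Fix $\eta>0$ and $\alpha\in[0,1)$, and let
\[
\|\mu\|_\gamma=\|\gamma\mu\|_2,\qquad
\mathcal D=\Big\{\mu:\sum_{p\in S}\gamma_p\mu_p\ge-\lambda\ \text{ for all }S\subseteq\mathcal P\Big\}.
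\]
Each batch starts from $\mu_1=g_0=0$. The remaining budget at step $t$ is $b_t=\gamma-\sum_{j<t}M^\top x_j$. The list $x_t$ consists of the $K$ items with the largest index $\hat s_{u_t,i}/T+\Delta_{u_t,i}-\mu_{t,p(i)}$, after a penalty on providers with $b_{t,p}\le0$. Then
\begin{align*}
e_t&\in\argmax_{e\le b_t}\big[r(e)+\mu_t^\top e/\lambda\big],&
\tilde g_t&=e_t-M^\top x_t,\\
g_t&=\alpha\tilde g_t+(1-\alpha)g_{t-1},&
\mu_{t+1}&=\argmin_{\mu\in\mathcal D}\big[g_t^\top\mu+\eta\|\mu-\mu_t\|_\gamma^2\big].
\end{align*}
In case of a tie we take $e_t=b_t$ whenever it is a maximizer.

\textbf{Regret.} Let $\hat R$ be $R$ with $\hat s$ in place of $s$, and let a superscript denote the batch. As in~\cite{ltp}, the long-term regret is $\mathrm{Regret}=\E\sum_{n=1}^B(R^n_{OPT}-\hat R^n)$.

\section{Our Approach}

We first state the regret bound, then show that its conditions cannot be deleted, and finally treat the rescaled algorithm. The proofs are in the appendix and that of Theorem~\ref{thm:main} is independent of the others.

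Throughout, as in~\cite{ltp}, the function $\|\cdot\|_\gamma^2$ is $\sigma$-strongly convex and $\|\tilde g_t\|_*\le G$ for all $t$. Strong convexity may refer to any norm $\|\cdot\|$, for instance the Euclidean one, and $\|\cdot\|_*$ is its dual.

\subsection{The Regret Bound}

Let $\rho(\ell,D)=\sqrt{2DB\ln(1+B/(\ell D))}$. For $L\ge0$ define
\begin{align*}
\Phi&=\frac{K(1+\lambda\bar r+\bar r)}{\min_p\gamma_p}+\frac{L^2}{\eta}+\frac{G^2\eta(T-1)}{(1-\alpha)\sigma}+\frac{G^2}{2(1-\alpha)^2\sigma\eta},\\
\Psi&=KT\big[\alpha_B\big(\rho(\lambda_u,d)+\kappa_B\big)+\beta_B\big(\rho(\lambda_i,d)+\kappa_B\big)\big].
\end{align*}
Under the hypothesis $\|\mu\|_\gamma\le L$, Theorem~3 of~\cite{ltp} asserts that
\begin{equation}\label{eq:claim}
\mathrm{Regret}\le B\Phi+L\Psi .
\end{equation}
Here $B\Phi$ is the fairness term and $\Psi$ is the accuracy term. The original has $N/T$ in some places where we have $B$, which can only enlarge the right side.

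\begin{theorem}[Regret Bound]\label{thm:main}
Suppose that
\[
\text{(a)}\ \ T\ge3\ \text{ and }\ L\ge W,\qquad\text{or}\qquad\text{(b)}\ \ T\ge2(W+K)^2+5 .
\]
If $T\in\{3,4\}$, suppose also that \eqref{eq:conv} holds or that the estimated scores are nonnegative. Then LTP-MMF satisfies $\sum_{n=1}^B(R_{OPT}^n-\hat R^n)\le B\Phi+L\Psi$ on every sample path. In particular, \eqref{eq:claim} holds.
\end{theorem}

\begin{remark}[The meaning of $L$]
The original statement does not say which vectors satisfy $\|\mu\|_\gamma\le L$. They cannot be all of $\mathcal D$, which is unbounded, and Theorem~\ref{thm:counter} shows that the iterates are not enough. The original proof applies a gradient descent inequality with leading term $L^2/\eta$ to a comparator $\hat\mu+\theta$, so $L$ has to bound that comparator. In this construction, taken from~\cite{blm}, $-\hat\mu$ is a supergradient of $\lambda r$, and so $\|\hat\mu\|_\gamma\le\lambda$. The vector $\theta$ is $(W+\lambda K)/\min_p\gamma_p$ times a coordinate vector. (The division sign is missing where $\theta$ is defined in~\cite{ltp}, but appears in the next display.) The comparator thus has norm at least $W+\lambda K-\lambda\ge W$. Hence the condition on $L$ in (a) asks for no more than the original argument does.
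\end{remark}

\begin{remark}[What the bound says]
The proof shows that $\Phi\ge W$ in both cases. The fairness term is therefore at least the entire optimal reward. Since $R\ge0$, it also bounds the regret measured with true rewards, with no assumption on the estimates.
\end{remark}

\subsection{Necessity of the Conditions}

\begin{theorem}[Counterexample]\label{thm:counter}
For all $K,T,B\ge1$ there is an instance with one user, one provider and exact estimates throughout, on which LTP-MMF has $\mathrm{Regret}\ge K(B-16)$. For suitable parameters, these instances violate \eqref{eq:claim}
\begin{enumerate}
\item[(i)] for any given $T$, with an $L$ that bounds every $\|\mu_t\|_\gamma$;
\item[(ii)] for $T=1$ and for $T=2$, with $L=W$, which also bounds every $\|\mu_t\|_\gamma$.
\end{enumerate}
\end{theorem}

The instance has so many items that the bonus keeps selecting untried ones. The term $\Psi$ cannot pay for this, because it does not depend on the number of items.

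\subsection{An Informative Bound: Paced LTP-MMF}

The \emph{paced} algorithm compares each list with one step's share of the budget:
\[
\tilde g_t=\frac\gamma T-M^\top x_t,\quad
g_t=(1-\alpha)\tilde g_t+\alpha g_{t-1},\quad
\mu_{t+1}=\argmin_{\mu\in\mathcal D}\Big[g_t^\top\mu+\frac1\eta\|\mu-\mu_t\|_\gamma^2\Big].
\]
The target $\gamma/T$ is the normalization of~\cite{blm}. The other two changes rename parameters, so that $\eta$ is a step size and $\alpha$ weights the past, as they do in $\Phi$. The index is $(\hat s_{u_t,i}+w\Delta_{u_t,i})/T-\mu_{t,p(i)}$ for some $w\ge1$, where $w=T$ is the original choice. The penalty is unchanged, and $A_u,C_i$ are updated with the estimates that were used during the batch.

\begin{theorem}[Regret of the Paced Algorithm]\label{thm:paced}
Suppose that each user is drawn from a fixed distribution independently of the past, that \eqref{eq:conv} holds, and that $\lambda_u,\lambda_i\ge1$. Then, for every $T\ge1$, the paced algorithm satisfies
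\[
\mathrm{Regret}\le B\Phi'+2K\kappa_B+wK\big[\alpha_B\,\rho(\lambda_u,d|\mathcal U|)+\beta_B\,\rho(\lambda_i,d|\mathcal I|)\big],
\]
where
\[
\Phi'=\frac{W^2+\lambda^2}{\eta}+\frac{(1+\alpha)G^2\eta T}{2(1-\alpha)\sigma}.
\]
With true rewards in place of estimated ones, the bound increases by $2K\kappa_B$.
\end{theorem}

\begin{remark}[Comparison with the original constants]
If $T\ge2/(1-\alpha)$ and $L^2\ge W^2+\lambda^2$, then $\Phi'\le\Phi$. Also $\rho(\ell,dm)\le\sqrt m\,\rho(\ell,d)$ for $m\ge1$. So if in addition $w^2\max(|\mathcal U|,|\mathcal I|)\le L^2T^2$, Theorem~\ref{thm:paced} gives \eqref{eq:claim} itself, now with the smaller gradients of the paced algorithm.
\end{remark}

\begin{remark}[Accuracy--fairness trade-off]
Let $\gamma_p=\Theta(T)$, $w=1$ and $\eta=\sqrt T$. Keep $q<1$ and all other parameters except $N$ and $T$ fixed. In the Euclidean norm we may take $G=O(1)$ and $\sigma=2\min_p\gamma_p^2$, so $\Phi'=O(T^{-1/2})$. Since $R$ is an average over $T$ users, the regret summed over users is
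\[
T\cdot\mathrm{Regret}\le O\big(N/\sqrt T+\sqrt{NT}\,\ln(1+N/T)\big).
\]
These are the two rates announced in~\cite{ltp}, up to a logarithmic factor. Taking $T=\lceil\sqrt N\rceil$ gives $O(N^{3/4}\ln N)$, whereas the trivial bound is $O(N)$.
\end{remark}

\subsection{Discussion}

Theorem~\ref{thm:main} concerns the original algorithm and needs no model of arrivals or clicks. Theorem~\ref{thm:paced} concerns a modified algorithm, and we do not claim its rates for the original one. It also relies on \eqref{eq:conv}, which is a strong assumption when clicks are noisy. We inherit that assumption from~\cite{ltp} and do not prove it for the ridge updates.

\section{Conclusion}

Under the conditions of Theorem~\ref{thm:main}, the LTP-MMF regret bound follows from the size of one gradient and the AM--GM inequality. Without restrictions on $T$ and $L$ it is false. Pacing the budget gives a bound with real content for i.i.d.\ users and geometrically convergent estimates.

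\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\textbf{The first gradient is large.} Put $H=G\sqrt{2/\sigma}$. Strong convexity at $0$ gives $\frac\sigma2\|\mu\|^2\le\|\mu\|_\gamma^2$, so $\tilde g_t^\top\mu\le G\|\mu\|\le H\|\mu\|_\gamma$ for all $\mu$. Taking $\mu=\tilde g_t/\gamma^2$ yields
\begin{equation}\label{eq:H}
\|\tilde g_t/\gamma\|_2\le H .
\end{equation}
At $t=1$ we have $\mu_1=0$ and $b_1=\gamma$. The only maximizer of $r(e)$ over $e\le\gamma$ is $\gamma$, so $\tilde g_1=\gamma-M^\top x_1$. The entries of $M^\top x_1$ sum to $K$, which is at most $\sum_p\gamma_p/T$ by \eqref{eq:basic}. Hence $(M^\top x_1)_p\le\gamma_p/T$ for some $p$, and \eqref{eq:H} gives $H\ge1-1/T$.

\textbf{The fairness term is large.} Dropping the first term of $\Phi$ and using $1-\alpha\le1$,
\[
\Phi\ge\frac{L^2+H^2/4}{\eta}+\frac{\eta H^2(T-1)}2 .
\]
By AM--GM,
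\[
\Phi^2\ge2(T-1)H^2\Big(L^2+\frac{H^2}4\Big)\ge2T\Big(1-\frac1T\Big)^3L^2+\frac T2\Big(1-\frac1T\Big)^5 .
\]
The coefficient of $L^2$ increases with $T$. It equals $16/9>1$ at $T=3$ and $128/25>4$ at $T=5$. The last term is at least $(T-5)/2$ by Bernoulli's inequality. Since $W\ge K$, we get $\Phi\ge W+K$ in case (b), and in case (a) with $T\ge5$. In case (a) with $T\in\{3,4\}$ we get $\Phi\ge W$.

\textbf{Summing over batches.} We have $R^n_{OPT}\le W$, and $\hat R^n\ge-K$ because $\hat s\ge-1$. This proves the theorem for $T\ge5$.

Let $T\in\{3,4\}$. If $\hat s\ge0$, then $\hat R^n\ge0$ and we are done. Under \eqref{eq:conv} we have $\hat R^n\ge-2Kq^n$, so the total loss is at most $B\Phi+2K\kappa_B$. From $\ln(1+x)\ge x/(1+x)$ we get $\alpha_B^2\ge\lambda_u+1/(1+\lambda_u)\ge1$, and likewise $\beta_B\ge1$. As $L\ge W\ge1$, it follows that $2K\kappa_B\le L\Psi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}
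\begin{proof}
\textbf{The instance.} Take $N=BT$, $\gamma=KT$, $d=2$, $\lambda=\lambda_u=\lambda_i=\bar r=1$ and $q=\delta=1/2$. Then $\alpha_n=\beta_n\ge2$. The user and $K$ \emph{good} items have embedding $(1,0)$. Another $KN$ \emph{bad} items have embedding $(0,1)$. Good items are always clicked and bad items never are.

Start from the exact embeddings. All matrices $A_u,C_i$ remain diagonal. The ridge solution of a bad item is zero, and every other ridge solution is a nonnegative multiple of $(1,0)$. The estimates therefore stay exact, and \eqref{eq:conv} holds.

\textbf{Linear regret.} With one provider, the price and the $q^n$ terms are the same for all items, so we omit them from the index. An item not shown in earlier batches has index at least $\beta_n$, and there are always at least $K$ such items. A good item shown at least $16$ times in earlier batches has index at most $1+2\beta_n/\sqrt{17}<\beta_n$, so it is not selected. Each good item is thus shown at most $15+T\le16T$ times in all.

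The accuracy rewards of the $B$ batches therefore sum to at most $16K$, against $KB$ for the benchmark. The fairness reward is $1$ for every policy. Hence $\mathrm{Regret}\ge K(B-16)$. For fixed $K,T,L$ we have $L\Psi=O(\sqrt B\ln B)$. So \eqref{eq:claim} fails for large $B$ whenever $\Phi<K$.

\textbf{Choice of parameters.} For $\mu_t\in\mathcal D$, the function $r(e)+\mu_te=(1+\gamma\mu_t)e/\gamma$ is nondecreasing. Thus $e_t=b_t$ and $\tilde g_t=K(T-t)\ge0$. The prices never increase within a batch, so $-1\le\gamma\mu_t\le0$, and any $L\ge1$ bounds the iterates. Take $\sigma=2K^2T^2$.

For (i), let $L=\eta=1$, $\alpha=1/2$ and $G=KT$. Then $\Phi=3/T+T+1$, which is less than $K$ when $K=T+5$.

For (ii), let $L=G=K+1=W$, $\eta=2K$ and $\alpha=1/4$. For $T\le2$, as $K\to\infty$,
\[
\Phi=\frac K2+\frac{4K(T-1)}{3T^2}+O(1)\le\frac56K+O(1),
\]
which is less than $K$ for large $K$.
\end{proof}

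\subsection{Proof of Theorem~\ref{thm:paced}}
\begin{proof}
Fix a batch $n$ and rescale:
\[
y_t=\gamma\mu_t,\qquad m_t=g_t/\gamma,\qquad z(x)=M^\top x/\gamma,\qquad h_t=\tilde g_t/\gamma=\one/T-z(x_t).
\]
Then $y_1=0$, and $y_{t+1}$ is the Euclidean projection of $y_t-\frac\eta2m_t$ onto the closed convex set $Y=\{y:\sum_p\max(-y_p,0)\le\lambda\}$. The derivation of \eqref{eq:H} gives $\|h_t\|_2^2\le2G^2/\sigma$.

\textbf{Momentum bound.} Let $y\in Y$, $1\le\tau\le T$ and $c=\alpha/(1-\alpha)$. Since $h_t=m_t+c(m_t-m_{t-1})$ and $m_0=0$, summation by parts gives
\[
\sum_{t\le\tau}h_t^\top(y_t-y)=\sum_{t\le\tau}m_t^\top(y_t-y)+c\sum_{t\le\tau}m_t^\top(y_t-y_{t+1})+c\,m_\tau^\top(y_{\tau+1}-y).
\]
Nonexpansiveness of the projection gives the first two of the following bounds, and AM--GM gives the third:
\begin{align*}
m_t^\top(y_t-y)&\le\tfrac1\eta\big(\|y_t-y\|_2^2-\|y_{t+1}-y\|_2^2\big)+\tfrac\eta4\|m_t\|_2^2,\\
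m_t^\top(y_t-y_{t+1})&\le\tfrac\eta2\|m_t\|_2^2,\\
c\,m_\tau^\top(y_{\tau+1}-y)&\le\tfrac1\eta\|y_{\tau+1}-y\|_2^2+\tfrac\eta4c^2\|m_\tau\|_2^2 .
\end{align*}
Convexity gives $\|m_t\|_2^2+c(\|m_t\|_2^2-\|m_{t-1}\|_2^2)\le\|h_t\|_2^2$, and so $\sum_{t\le\tau}\|m_t\|_2^2+c\|m_\tau\|_2^2\le2TG^2/\sigma$. Adding up, and using $c^2\le c(1+2c)$ and $1+2c=\frac{1+\alpha}{1-\alpha}$, we obtain
\begin{equation}\label{eq:ogd}
\sum_{t\le\tau}h_t^\top(y_t-y)\le\frac{\|y\|_2^2}\eta+\frac{(1+\alpha)G^2\eta T}{2(1-\alpha)\sigma}.
\end{equation}
This holds on every path, so $y$ and $\tau$ may be chosen in hindsight.

\textbf{Primal bound.} Let $V=\E R_{OPT}\in[0,W]$. For $y\in Y$ and $z\le\one$ we have $y^\top(\one-z)\ge-\lambda(1-\min_pz_p)$, that is, $\lambda\min_pz_p\le\lambda+y^\top(\one-z)$. Apply this to the total relative exposure of the optimal lists and take expectations. For every fixed $y\in Y$, this gives
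\begin{equation}\label{eq:dual}
\frac{V-\lambda}T\le\E_u\max_x\Big[\frac{s_u^\top x}T+y^\top\Big(\frac\one T-z(x)\Big)\Big].
\end{equation}
Define the optimistic scores
\[
\tilde s_{u,i}=\hat s_{u,i}+2q^n+w\big(\alpha_n\|\hat v_i\|_{A_u^{-1}}+\beta_n\|\hat v_u\|_{C_i^{-1}}\big).
\]
By \eqref{eq:conv}, $\tilde s\ge s\ge0$. Moreover, $\tilde s$ differs from $\hat s+w\Delta$ by a constant.

Let $\tau$ be the last step $t\le T$ at which all entries of $b_t$ are positive. For $t\le\tau$ no penalty applies, so $x_t$ maximizes $\tilde s_{u_t}^\top x/T-y_t^\top z(x)$. Both $y_t$ and the event $\{t\le\tau\}$ are determined before $u_t$ is drawn. On that event we apply \eqref{eq:dual} with $y=y_t$, conditionally on the past. Summing over $t$ gives
\begin{equation}\label{eq:primal}
\E\Big[\frac\tau T(V-\lambda)\Big]\le\E\Big[\frac1T\sum_{t\le T}\tilde s_{u_t}^\top x_t+\sum_{t\le\tau}y_t^\top h_t\Big],
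\end{equation}
where $\tilde s\ge0$ allowed us to extend the first sum to $T$.

\textbf{Choice of comparator.} Let $e=\sum_{t\le T}M^\top x_t$, and let $p$ attain the minimum in $r(e)$. Write $\one_p$ for the $p$th coordinate vector. If $\tau=T$, take $y=-\lambda\one_p$. Otherwise some provider $j$ has $\sum_{t\le\tau}z(x_t)_j\ge1$, and we take $y=V\one_j-\lambda\one_p$. In both cases $y\in Y$, $\|y\|_2^2\le W^2+\lambda^2$, and
\[
\sum_{t\le\tau}y^\top h_t\le V\Big(\frac\tau T-1\Big)+\lambda\Big(r(e)-\frac\tau T\Big).
\]
Insert this and \eqref{eq:ogd} into \eqref{eq:primal}. The terms containing $\tau$ cancel, leaving
\begin{equation}\label{eq:batch}
V-\E\hat R^n\le\Phi'+\E\,\frac1T\sum_{t\le T}(\tilde s_{u_t}-\hat s_{u_t})^\top x_t .
\end{equation}

\textbf{Bonus bound.} Put $D=d|\mathcal U|$. For each of the $KT$ pairs $(u,i)$ displayed in batch $n$, let $\phi\in\mathbb R^D$ have $\hat v_i$ in block $u$ and zeros elsewhere. Let $X_n$ be the average of the matrices $\phi\phi^\top$, so $\tr X_n\le1$. Set
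\[
\Lambda_n=\lambda_uI+\sum_{k<n}X_k,\qquad a_n=\tr(\Lambda_n^{-1}X_n)\in[0,1].
\]
During batch $n$, the block diagonal matrix of the $A_u$ is $\lambda_uI+KT\sum_{k<n}X_k\succeq\Lambda_n$. By Cauchy--Schwarz, the batch average of $\|\hat v_i\|_{A_u^{-1}}$ is therefore at most $\sqrt{a_n}$.

Since $\det(I+Z)\ge1+\tr Z$ for $Z\succeq0$, we have $\det\Lambda_{n+1}\ge(1+a_n)\det\Lambda_n$. AM--GM on the eigenvalues gives $\det\Lambda_{B+1}\le(\lambda_u+B/D)^D$. Using $a\le2\ln(1+a)$ on $[0,1]$,
\[
\sum_{n\le B}\sqrt{a_n}\le\Big(2B\sum_{n\le B}\ln(1+a_n)\Big)^{1/2}\le\rho(\lambda_u,D).
\]
Exchanging users and items bounds the sum of the batch averages of $\|\hat v_u\|_{C_i^{-1}}$ by $\rho(\lambda_i,d|\mathcal I|)$.

Summing \eqref{eq:batch} over $n$, with $\alpha_n\le\alpha_B$ and $\beta_n\le\beta_B$, proves the stated bound. The claim for true rewards follows from $\hat R^n-R^n\le2Kq^n$.
\end{proof}

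\begin{thebibliography}{10}

\bibitem{abbasi}
Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NIPS}, 2011.

\bibitem{alacaoglu}
A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, and V. Cevher. A new regret analysis for Adam-type algorithms. In \emph{ICML}, 2020. arXiv:2003.09729.

\bibitem{blm}
S. Balseiro, H. Lu, and V. Mirrokni. Regularized online allocation problems: Fairness and beyond. In \emph{ICML}, 2021. Extended version: arXiv:2007.00514.

\bibitem{pid}
S. Balseiro, H. Lu, V. Mirrokni, and B. Sivan. Analysis of dual-based PID controllers through convolutional mirror descent. arXiv:2202.06152, 2022.

\bibitem{gang}
N. Cesa-Bianchi, C. Gentile, and G. Zappella. A gang of bandits. In \emph{NIPS}, 2013.

\bibitem{do}
V. Do, E. Dohmatob, M. Pirotta, A. Lazaric, and N. Usunier. Contextual bandits with concave rewards, and an application to fair ranking. arXiv:2210.09957, 2022.

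\bibitem{ruan}
Y. Ruan, J. Yang, and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. arXiv:2007.01980, 2020.

\bibitem{wang}
H. Wang, Q. Wu, and H. Wang. Learning hidden features for contextual bandits. In \emph{CIKM}, pages 1633--1642, 2016.

\bibitem{pmmf}
C. Xu, S. Chen, J. Xu, W. Shen, X. Zhang, G. Wang, and Z. Dong. P-MMF: Provider max-min fairness re-ranking in recommender system. In \emph{WWW}, 2023. arXiv:2303.06660.

\bibitem{ltp}
C. Xu, X. Ye, J. Xu, X. Zhang, W. Shen, and J.-R. Wen. LTP-MMF: Towards long-term provider max-min fairness under recommendation feedback loops. \emph{ACM Transactions on Information Systems}, 2024. doi:10.1145/3695867. arXiv:2308.05902.

\end{thebibliography}
\end{document}
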